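# A Sharp Depth Threshold for Augmented Lagrangian Training of Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple-shooting methods train a neural network by treating its hidden states as variables and enforcing the layer equations up to a tolerance $\varepsilon$. An augmented Lagrangian method of this kind is known to reach an $\varepsilon$-KKT pair in finite time. We ask how small $\varepsilon$ must be for this pair to describe the network that is returned. We consider scalar regression with weight decay $\mu$, a fixed dataset, a sufficiently large fixed width and depth $N\to\infty$, for a class of smooth activations that includes tanh and softplus. Suppose that the initial penalty is moderate and the subproblems are solved globally. If $\varepsilon$ is exponentially larger than $e^{-N/(2e)}$, the method reports a mean squared error of at most $\mu N$, yet the returned network has an exponentially small Lipschitz constant. If $\varepsilon$ is exponentially smaller and the data can be interpolated in a sense made precise below, the reported and true errors agree. For small $\mu N$ the corresponding critical penalty is $\mu e^{N/e}$, and below it no multiplier closes the duality gap. For linear networks of width at least three and small $\mu N$, the failure persists for $\varepsilon\ge e^{-cN}$ when the subproblems are solved only to local optimality, from every feasible starting point.

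## I. Introduction

A feedforward network is a dynamical system whose stages are layers and whose controls are weights. This work concerns the form of the training task in which the states are kept as variables.

**Main problem.** Given inputs $A=[a^{(1)},\dots,a^{(m)}]\in\mathbb R^{d_0\times m}$, labels $y\in\mathbb R^{1\times m}$, an element-wise activation $\Phi$ and $\mu>0$,

$$
\begin{aligned}
\underset{z=(w,X_1,\dots,X_N)}{\text{minimize}}\quad & f(z):=\tfrac1{2m}\|W_{N+1}X_N-y\|^2+\tfrac\mu2\|w\|^2\\
\text{subject to}\quad & F_j(z):=X_j-\Phi(W_jX_{j-1})=0,\quad j\in[N].
\end{aligned}\tag{1}
$$

Here $X_0=A$, the vector $w$ collects $W_1,\dots,W_{N+1}$, and each of the $N$ hidden layers has width $d$. The output is scalar and the output layer is linear.

Auxiliary variable methods relax the constraints in (1) by penalties or multipliers [2], [15], [16]. Evens, Latafat, Themelis, Suykens and Patrinos [5] interpret them as multiple shooting, which is expected to cope with depth better than backpropagation. Building on [6], they prove that an augmented Lagrangian method (ALM) started at a feasible point returns an $\varepsilon$-KKT pair in finite time. Their experiments use two hidden layers and $\varepsilon=10^{-3}$, on the grounds that the loss matters more than feasibility.

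However, only the weights are kept after training. If the layer equations do not hold exactly, the states can carry information that the weights cannot reproduce. In an extreme case the labels are written into the residual of one layer equation at a tiny scale, and the remaining layers amplify them. Weight decay is what limits this amplification. The question is whether it does so well enough.

Existing results give sufficient penalties. The gap in augmented Lagrangian duality vanishes as the penalty grows, under mild conditions [14]. Exact penalty theorems for networks are given in [3], [12], and the sufficient parameter in [12] contains a factor exponential in the depth. For linear networks, the states can be eliminated from the quadratic penalty in closed form [8]. We know of no result showing that an exponential penalty or accuracy is necessary on ordinary data, or identifying its rate.

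We find that the rate is determined by two costs in $\|w\|^2$. Carrying the input through all layers costs about $N$. Amplifying a residual of size $\varepsilon$ to unit size costs about $2e\ln(1/\varepsilon)$. These are equal at $\varepsilon=e^{-N/(2e)}$.

### A. Contributions

For a fixed dataset, a fixed sufficient width and large $N$, we prove the following.

**1)** For small $\mu N$ and penalty $\beta=\mu e^{tN}$ with $t<1/e$, the best dual bound is about $et\cdot\mu N/2$, whereas the optimal value is at least about $\mu N/2$. For $t>1/e$ and interpolable data, both are about $\mu N/2$ (Theorem 1).

**2)** With global subproblem solutions and a moderate initial penalty, the ALM of [5] has critical tolerance $e^{-N/(2e)}$ on the exponential scale. Above it, the returned network ignores its input on every dataset. Below it, on interpolable data, the reported error is correct (Theorem 2). The exponent is the same for all admissible data, weight decays and activations.

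**3)** For linear networks and small $\mu N$, local subproblem solutions already cause the failure, for all $\varepsilon\ge e^{-cN}$ and every feasible starting point (Theorem 3). We do not determine the best $c$.

Several tools are borrowed. That passing a scalar signal costs about one unit per layer underlies Jacot's bottleneck rank [9]. The proof of Theorem 3 uses a variant of the layer balance identity [4] and the second-order test for rank-deficient factorizations [1], [7]. Tracking $\|\lambda\|^2/\beta$ along the iterations comes from [5], [6].

### B. Organization

Section II compares reported and true errors. Sections III and IV determine the critical penalty and tolerance. Section V treats local solutions of the subproblems. All proofs are in the Appendix.

### C. Notation

We write $[N]=\{1,\dots,N\}$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_\infty$ is the largest absolute entry. The function computed by the weights is $h_w(a)=W_{N+1}\Phi(W_N\cdots\Phi(W_1a))$, with Lipschitz constant $\operatorname{Lip}(w)$. The standard deviation of the labels is $\sigma$, so that $\sigma$ is the smallest root mean squared error of a constant predictor.

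Constants, $O(\cdot)$, $o(\cdot)$ and "large $N$" may depend on $\Phi$, the data, the width, the parameters $\gamma,\alpha,\xi$ below, and fixed numbers such as $t,\eta,\theta,\delta$. They never depend on $\mu$, $\beta_0$, $\varepsilon$ or the starting point.

## II. Reported and true errors

The error *reported* at a point $z$ and the *true* error of its weights are

$$
\hat E(z)=\tfrac1{\sqrt m}\|W_{N+1}X_N-y\|,\qquad E(w)=\tfrac1{\sqrt m}\|h_w(A)-y\|.
$$

They coincide at feasible points. The following assumption holds throughout.

**Assumption 1.** $\Phi$ is twice continuously differentiable, $\sup|\Phi'|=1$, and either

- (a) $\Phi(0)=0$ and $\Phi'(0)=1$, or
- (b) $\Phi(0)\ne0$.

The identity and tanh satisfy (a). Softplus, the activation in the experiments of [5], satisfies (b).

**Lemma 1.** For every $z$,

$$
\operatorname{Lip}(w)\le\Big(\frac{\|w\|^2}{N+1}\Big)^{\frac{N+1}2},\qquad E(w)\ge\sigma-\frac{\|A\|}{\sqrt m}\operatorname{Lip}(w),\tag{2}
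$$

$$
|E(w)-\hat E(z)|\le\sqrt{N/m}\;\|F(z)\|\,\exp\Big(\frac{\|w\|^2}{2e}\Big).\tag{3}
$$

Thus $\|w\|^2\le\theta N$ with a fixed $\theta<1$ implies $\operatorname{Lip}(w)\le\theta^{N/2}$ and $E(w)\ge\sigma-o(1)$. We call such networks *blind*.

To show that our thresholds are attained, we need data that a network can fit.

**Assumption 2** (interpolable data). Either

- (a) $\Phi$ is real analytic and not a polynomial, $\Phi'(0)\ne0$, the inputs are nonzero, and no two of them are equal or opposite, or
- (b) $\Phi$ is the identity and $y=u^\top A$ for some $u$.

Case (a) covers tanh and softplus with generic inputs and arbitrary labels.

**Lemma 2** (two ways to fit the labels). For every $\delta>0$ the following hold.

(i) There is a width $d_1$, depending only on $\Phi$ and $\delta$, such that for each $n\in[N-1]$ there are points $z^+,z^-$ of width $d_1$ with

$$
\hat E(z^\pm)=0,\quad F(z^-)=-F(z^+),\quad \|F(z^\pm)\|^2=O(e^{-n}),\quad \|w^\pm\|^2\le(1+\delta)en+O(1).
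$$

Under Assumption 1(a) one can take $d_1=1$.

(ii) Under Assumption 2, at width $\max\{d_1,m\}$ and for large $N$, there is a feasible point with zero error and $\|w\|^2\le(1+\delta)N+O(N^{2/3})$.

The points in (i) are built from the labels alone.

## III. The critical penalty

The augmented Lagrangian of (1) is

$$
\mathcal L_\beta(z,\lambda)=f(z)+\langle\lambda,F(z)\rangle+\tfrac\beta2\|F(z)\|^2.
$$

For fixed $\lambda$ it has the same minimizers as

$$
S_\beta(z,\lambda):=\frac2\mu\mathcal L_\beta(z,\lambda)+\frac{\|\lambda\|^2}{\mu\beta}
=\frac{\hat E(z)^2}{\mu}+\|w\|^2+\frac{\|\lambda+\beta F(z)\|^2}{\mu\beta}.\tag{4}
$$

Minimizers exist, since bounds on $w$ and $F(z)$ bound the states. We normalize the primal and dual optimal values as

$$
p=\frac2{\mu N}\min_{F(z)=0}f(z),\qquad q_\beta=\frac2{\mu N}\sup_\lambda\min_z\mathcal L_\beta(z,\lambda).
$$

Weak duality gives $q_\beta\le p$.

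**Theorem 1.** Fix $t>0$ and $\eta\in(0,1)$. Let $0<\mu N\le\sigma^2/2$ and $\beta=\mu e^{tN}$. There is $\bar d$ such that the following hold for each $d\ge\bar d$ and large $N$.

(i) If $t<1/e$, then $|q_\beta-et|\le\eta$ and $p\ge1-\eta$. If moreover $et+\eta<1$, every global minimizer of $\mathcal L_\beta(\cdot,0)$ has $\operatorname{Lip}(w)\le(et+\eta)^{N/2}$. Under Assumption 1(a) one can take $\bar d=1$.

(ii) If $t>1/e$ and Assumption 2 holds, then $1-\eta\le q_\beta\le p\le1+\eta$. Every global minimizer of $\mathcal L_\beta(\cdot,0)$ has $\hat E^2\le(1+\eta)\mu N$ and $|E-\hat E|\le e^{-cN}$, for a constant $c>0$.

In particular, at any penalty with $\ln(\beta/\mu)=o(N)$, the best dual bound is a vanishing fraction of the optimal value.

**Remark 1.** Some bound on $\mu N$ is needed for training to be meaningful. By (2), a network that improves substantially on constant predictors pays at least about $\mu N/2$ in weight decay.

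## IV. The critical tolerance

We recall the method of [5, Alg. 1], started with a zero multiplier.

**Algorithm 1.** Choose a feasible $z^0$, a penalty $\beta_0>0$, parameters $0<\gamma<1<\alpha,\xi$ and a tolerance $\varepsilon>0$. Set $\lambda^0=0$. For $k=0,1,\dots$:

1. Find an $\varepsilon$-stationary point $z^{k+1}$ of $\mathcal L_{\beta_k}(\cdot,\lambda^k)$ satisfying
$$\mathcal L_{\beta_k}(z^{k+1},\lambda^k)\le\min\{\mathcal L_{\beta_k}(z^k,\lambda^k),\,f(z^0)\}.\tag{5}$$
2. Set $\lambda^{k+1}=\lambda^k+\beta_kF(z^{k+1})$.
3. If $\|F(z^{k+1})\|_\infty\le\varepsilon$, return $(z^{k+1},\lambda^{k+1})$.
4. If $\|F(z^{k+1})\|_\infty\le\gamma\|F(z^k)\|_\infty$, keep $\beta_{k+1}=\beta_k$. Otherwise set $\beta_{k+1}=\max\{\xi\beta_k,\beta_0(k+1)^\alpha\}$.

In [5], condition (5) is enforced by running a descent method from the better of $z^k$ and $z^0$. The algorithm stops after finitely many iterations with an $\varepsilon$-KKT pair [5, Thm. 1].

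We call the initial penalty *moderate* if

$$
\mu\le\beta_0\le\mu N^{3/2}.\tag{6}
$$

When $\mu N$ is held constant, every fixed $\beta_0$ is moderate for large $N$. So is the choice $\beta_0=10^{-3}f(z^0)$ of [5], provided that $f(z^0)$ stays between two positive constants.

**Theorem 2.** Suppose that (6) holds and that step 1 returns a global minimizer. Fix $t>0$.

(i) Let $et<\theta<1$. There is $\bar d$, depending only on $\Phi,t,\theta$, such that for each $d\ge\bar d$, large $N$ and every $\varepsilon\ge e^{-tN/2}$, the returned point satisfies

$$
\hat E^2\le\mu N,\qquad \operatorname{Lip}(w)\le\theta^{N/2},\qquad E\ge\sigma-o(1).
$$

(ii) Let $et>1$ and let Assumption 2 hold. There are $\bar d$ and $c>0$ such that for each $d\ge\bar d$, large $N$ and every $\varepsilon\le e^{-tN/2}$, the returned point satisfies

$$
\hat E^2\le2\mu N,\qquad |E-\hat E|\le e^{-cN}.
$$

Both statements hold for every $\mu>0$ and every feasible $z^0$.

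When $\mu N\ll\sigma^2$, the method reports an excellent fit in both cases, but only in case (ii) does the network achieve it. Global minimizers are admissible in step 1. Hence the guarantee of [5] cannot be strengthened to a useful bound on the true error at tolerances exponentially above $e^{-N/(2e)}$.

**Remark 2.** The threshold is approximately $0.832^N$. It equals $10^{-3}$ near $N=38$ and $10^{-16}$ near $N=200$. These figures only indicate the scale, since the theorem is asymptotic.

## V. Local solutions of the subproblems

A local inner solver might be expected to avoid blind networks, especially when started at a good one. For linear networks this is not so.

**Theorem 3.** Let $\Phi$ be the identity, $d\ge3$ and $0<\mu N\le\|y\|^2/m$. Suppose that (6) holds and that step 1 returns any local minimizer satisfying (5). There is $c>0$ such that for large $N$, every feasible $z^0$ and every $\varepsilon\ge e^{-cN}$, the returned point satisfies

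$$
\hat E^2\le\frac{\mu N}8,\qquad \operatorname{Lip}(w)\le2^{-N},\qquad E\ge\frac{\|y\|-2^{-N}\|A\|}{\sqrt m}.
$$

For example, let $y=u^\top A$ and start from a network that computes $a\mapsto u^\top a$ exactly. The method then replaces a network with zero error by one that predicts almost zero on every training input.

The proof uses only the first- and second-order necessary conditions at each iterate. At a moderate penalty, every local minimizer switches off all but $o(N)$ layers. Each later iteration raises the augmented Lagrangian by $O(\mu)$ on average, while the constraint violation falls geometrically. The stopping test is therefore passed before the method can afford the cost of about $\mu N/2$ needed to reconnect the input.

## VI. Conclusions

For deep networks, approximate feasibility lets a lifted formulation fit the labels without using the inputs. With global subproblem solutions, and under the assumptions above, this happens up to a penalty of $\mu e^{N/e}$ and down to a tolerance of $e^{-N/(2e)}$. Both exponents are sharp. For linear networks, exponentially small tolerances remain necessary with local solutions. A stopping test for deep networks should therefore evaluate the unrolled network, or scale the tolerance as in (3).

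We have not extended Theorem 3 to nonlinear activations. It also does not cover inner solvers that stop at saddle points or at merely approximate local minimizers, as the Gauss–Newton procedure of [5] may.

## Appendix

**Lemma A.1.** Let $\tilde z$ be a point of width $d'\le d$. At width $d$, for every $\lambda$,

$$
\min_zS_\beta(z,\lambda)\le\frac{\hat E(\tilde z)^2}\mu+\|\tilde w\|^2+\frac{2\beta}\mu\|F(\tilde z)\|^2+\frac{2d'}d\cdot\frac{\|\lambda\|^2}{\mu\beta}.
$$

*Proof.* In layer $j$, place $\tilde z$ on the $d'$ neurons whose rows of $\lambda_j$ have the smallest norms. Together these rows carry at most a fraction $d'/d$ of $\|\lambda\|^2$.

Give every other neuron zero incoming and outgoing weights, and the state $\Phi(0)$ minus its row of $\lambda_j/\beta$. On those neurons $\lambda+\beta F=0$. On the selected ones, apply $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$ in (4). ∎

**Lemma A.2.** Let $\Phi$ be the identity and $d\ge3$. Suppose that each block $\lambda_j$ has rank at most one, and that $\|\lambda_j\|^2\le\mu\beta$ for $j\ge2$. At a local minimizer $z$ of $\mathcal L_\beta(\cdot,\lambda)$, define

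$$
\Lambda_j=\lambda_j+\beta F_j\ \ (j\in[N]),\qquad \Lambda_{N+1}=\frac{y-W_{N+1}X_N}m,\qquad
\omega_j=\|W_j\|^2,\qquad\chi_j=\frac{\|\Lambda_j\|^2}{\mu\beta}.
$$

Then the following hold.

(i) Each $\Lambda_j$ has rank at most one, and for $j\in[N]$,

$$
\chi_j=\omega_{j+1}\chi_{j+1},\qquad \mu(\omega_{j+1}-\omega_j)=\langle\Lambda_j,F_j\rangle.\tag{A.1}
$$

(ii) $\chi_j\le1$ for $j\ge2$.

(iii) If $\omega_j\le2$ for some $j\ge2$, then $\omega_j\le11$ for all $j\ge2$, and $\chi_1\le11$.

(iv) If $\beta\ge\mu$, $\mu N\le\|y\|^2/m$, $f(z)\le\mu N/16$ and $N$ is large, then $\|F\|_\infty\ge c_1\sqrt{\mu/\beta}$ for a constant $c_1>0$.

*Proof.* (i) Stationarity reads

$$
\Lambda_j=W_{j+1}^\top\Lambda_{j+1}\quad(j\in[N]),\qquad \mu W_j=\Lambda_jX_{j-1}^\top\quad(j\in[N+1]).\tag{A.2}
$$

Since $\Lambda_{N+1}$ is a row, $\Lambda_j=\pi_j\Lambda_{N+1}$ for a column vector $\pi_j$, and $W_j=\pi_jv_j^\top$ for some $v_j$. Hence $\|\Lambda_j\|=\|W_{j+1}\|\|\Lambda_{j+1}\|$, which is the first identity.

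Moreover, (A.2) gives $\mu\omega_{j+1}=\langle\Lambda_j,X_j\rangle$ and $\mu\omega_j=\langle\Lambda_j,W_jX_{j-1}\rangle$. Subtracting gives the second identity.

(ii) Let $j\ge2$. We have $X_{j-1}=W_{j-1}X_{j-2}+(\Lambda_{j-1}-\lambda_{j-1})/\beta$. By (A.2), its columns lie in the sum of the ranges of $\Lambda_{j-1}$ and $\lambda_{j-1}$, which has dimension at most two. Choose a unit vector $v$ with $v^\top X_{j-1}=0$. Then $W_jv=0$, again by (A.2).

For unit vectors $u_1,u_2$, add $s\,u_1v^\top$ to $W_j$ and $r\,vu_2^\top$ to $X_{j-1}$. The product $W_jX_{j-1}$ changes by $sr\,u_1u_2^\top$. The quadratic part of the change in $\mathcal L_\beta$ is therefore

$$
\tfrac\mu2s^2+\tfrac\beta2r^2-sr\,u_1^\top\Lambda_ju_2 .
$$

It is nonnegative for all $s,r$, so $(u_1^\top\Lambda_ju_2)^2\le\mu\beta$. As $\Lambda_j$ has rank at most one, $\chi_j\le1$.

(iii) For $2\le j\le N$, (A.1), part (ii) and the bound on $\lambda_j$ give

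$$
|\omega_{j+1}-\omega_j|\le2\sqrt{\chi_j}\le2.
$$

Let $[i,i']$ be a maximal interval of indices in $[2,N+1]$ on which $\omega_j>2$. On it $\chi_j\le2^{i-j}$. The increments starting in this interval thus have total size at most $2/(1-2^{-1/2})<7$.

If $i>2$, then $\omega_i\le4$, and $\omega_j\le11$ on the interval. If $i=2$, the hypothesis forces $i'\le N$ and $\omega_{i'+1}\le2$, so $\omega_j\le9$ on the interval. Finally, $\chi_1=\omega_2\chi_2\le11$.

(iv) Put $c_0=\min\{1,\|y\|\}/10$ and suppose that $\|F_j\|\le c_0\sqrt{\mu/\beta}$ for all $j$. Then $|\omega_{j+1}-\omega_j|\le c_0\sqrt{\chi_j}$ for $j\in[N]$. Since $\|w\|^2\le N/8$, some $j_0\ge2$ has $\omega_{j_0}\le1/8$.

Consider an interval $[i,i']\ni j_0$ on which $\omega_j\le1/2$. By (A.1) and (ii), $\chi_j\le2^{j-i'}$ for $\max\{i-1,1\}\le j\le i'$. At either index adjacent to the interval, $\omega$ is thus at most

$$
\frac18+\frac{c_0}{1-2^{-1/2}}<\frac12 .
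$$

Enlarging the interval repeatedly shows that $\omega_j\le1/2$ for all $j\in[N+1]$. Unrolling the states now gives, for large $N$,

$$
\|W_{N+1}X_N\|\le2^{-N/2}\|A\|+c_0\sum_{i\ge1}2^{-i/2}\le\|y\|/2.
$$

Therefore $\hat E^2\ge\|y\|^2/(4m)\ge\mu N/4$, which contradicts $f(z)\le\mu N/16$. The claim follows with $c_1=c_0/\sqrt{md}$. ∎

### Proof of Lemma 1

By the arithmetic–geometric mean inequality, a product of $k$ of the norms $\|W_j\|$, with distinct indices, is at most $(\|w\|^2/k)^{k/2}$. Taking $k=N+1$ bounds $\operatorname{Lip}(w)$. Comparing $h_w$ with the constant $h_w(0)$ gives the rest of (2).

Since $\ln s\le s/e$, every such product is also at most $\exp(\|w\|^2/(2e))$. If $\bar X_j$ are the states obtained by unrolling $w$, then

$$
\|X_j-\bar X_j\|\le\|W_j\|\|X_{j-1}-\bar X_{j-1}\|+\|F_j\|.
$$

Consequently

$$
\|W_{N+1}X_N-h_w(A)\|\le\sum_{j=1}^N\|F_j\|\prod_{i>j}\|W_i\|,
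$$

and the Cauchy–Schwarz inequality gives (3). ∎

### Proof of Lemma 2

We send a scalar signal through one neuron per layer. The *cost* of a set of weights is its contribution to $\|w\|^2$.

*Links.* Under Assumption 1(a), put $s_*=0$. Under 1(b), choose $s_*$ with $\Phi'(s_*)^{-2}\le1+\delta/2$, and add to each layer $r$ neurons with zero incoming weights. Their states equal $\Phi(0)\neq0$, so they can add any constant $b$ to a pre-activation in the next layer at cost $b^2/(r\Phi(0)^2)$. Under 1(a) all constants needed below vanish, and we take $r=0$.

Define

$$
\phi(\tau)=\Phi\big(s_*+\tau/\Phi'(s_*)\big)-\Phi(s_*).
$$

Near zero, both $\phi(\tau)$ and its local inverse have the form $\tau(1+O(|\tau|))$.

Suppose that the signal neuron has state $x_\circ+\tau$, where $x_\circ\in\{\Phi(0),\Phi(s_*)\}$. A *link of gain* $g$, with $|g|\ge1$, applies the weight $g/\Phi'(s_*)$ and adds the constant $s_*-gx_\circ/\Phi'(s_*)$. The next signal neuron then has state $\Phi(s_*)+\phi(g\tau)$. For $r$ large enough in terms of $\Phi$ and $\delta$, every link costs at most $(1+\delta)g^2$. Set $d_1=r+1$.

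(i) Let $J=N-n$. For a large constant $\kappa$, define row vectors entrywise by

$$
\tau_N=y/\kappa,\qquad \tau_{j-1}=\phi^{-1}(\tau_j)/\sqrt e,\quad j=N,\dots,J+1.
$$

If $\kappa$ is large enough, each step multiplies the absolute value of each entry by at most $3/4$. The factors $1+O(\|\tau_j\|_\infty)$ therefore have bounded product, and $\|\tau_J\|=O(e^{-n/2})$.

Set $W_1=\dots=W_J=0$. In these layers set all states to $\Phi(0)$, except that the signal neuron of layer $J$ has state $\Phi(0)\pm\tau_J$. Follow it by one link of gain $\pm\sqrt e$ and $n-1$ links of gain $\sqrt e$. The signal neuron of layer $N$ then has state $\Phi(s_*)+\tau_N$. The output layer subtracts $\Phi(s_*)$ and multiplies by $\kappa$, at cost $O(1)$.

The output is exactly $y$. The only nonzero residual is $\pm\tau_J$, and the total cost is at most $(1+\delta)en+O(1)$.

(ii) Under Assumption 2(b), use one neuron per layer with weights $u^\top,1,\dots,1$.

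Under 2(a), choose $u$ so that the numbers $\zeta_\ell=u^\top a^{(\ell)}$ are nonzero and have distinct absolute values. We claim that the vectors $(\Phi(\kappa\zeta_\ell))_{\ell\in[m]}$, for $\kappa\in\mathbb R$, span $\mathbb R^m$. Otherwise $\sum_\ell c_\ell\Phi(\kappa\zeta_\ell)$ vanishes identically for some $c\neq0$. Taylor expansion then gives $\sum_\ell c_\ell\zeta_\ell^k=0$ for infinitely many $k$. This is impossible, because the term with the largest $|\zeta_\ell|$ and $c_\ell\ne0$ dominates. We can thus fix $\kappa_1,\dots,\kappa_m$ with $[\Phi(\kappa_i\zeta_\ell)]_{i,\ell}$ nonsingular.

Give the first signal neuron the weights $N^{-4/3}u^\top$. Use links of gain $1$ in layers $2,\dots,N-4$ and links of gain $N^{1/3}$ in the next three layers. The relative distortions are $O(N^{-4/3})$ per layer up to layer $N-4$, and $O(N^{-1/3})$ in the last three. Hence

$$
\tau_{N-1}=N^{-1/3}\Phi'(0)\big(\zeta+O(N^{-1/3})\big).
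$$

In layer $N$, use $m$ neurons with pre-activations $\kappa_iN^{1/3}\tau_{N-1}/\Phi'(0)$. Their state matrix converges to the nonsingular matrix above, so bounded output weights reproduce $y$ exactly. The total cost is at most $(1+\delta)N+O(N^{2/3})$. ∎

### Proof of Theorem 1

We first show that, for any $t>0$ and large $N$,

$$
\min_zS_\beta(z,0)\ge(\min\{et,1\}-\eta)N.\tag{A.3}
$$

Put $\theta=\min\{et,1\}-\eta$. We may assume $\theta>0$. If $S_\beta(z,0)\le\theta N$, then (4) gives

$$
\hat E^2\le\mu N\le\sigma^2/2,\qquad \|w\|^2\le\theta N,\qquad \|F\|^2\le Ne^{-tN}.
$$

By (2), $E\ge\sigma-o(1)$. By (3), $|E-\hat E|\le Ne^{(\theta/e-t)N/2}=o(1)$. These bounds are incompatible, which proves (A.3).

Consequently $q_\beta\ge\min\{et,1\}-\eta$. Applying this with $t=1/e$ and using weak duality gives $p\ge1-\eta$.

(i) Take $z^\pm$ from Lemma 2(i) with $\delta=\eta/2$ and $n=\lceil tN\rceil$. Pad them to width $d$ with disconnected neurons in state $\Phi(0)$. For any $\lambda$, one of the two has $\langle\lambda,F\rangle\le0$. Since $(\beta/\mu)\|F(z^\pm)\|^2=O(1)$,

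$$
\frac2\mu\min_z\mathcal L_\beta(z,\lambda)\le(1+\delta)etN+O(1)\le(et+\eta)N .
$$

This bounds $q_\beta$. At $\lambda=0$ it also bounds $\|w\|^2$ at every global minimizer, and (2) applies.

(ii) Choose $1<\theta<\min\{et,1+\eta\}$. Lemma 2(ii) with $\delta<\theta-1$ gives $p\le\theta$ for large $N$. Every global minimizer then has $S_\beta(z,0)\le\theta N$. Hence $\hat E^2\le\theta\mu N$, and (3) gives $|E-\hat E|\le2Ne^{(\theta/e-t)N/2}$. ∎

### Proof of Theorem 2

Write

$$
B_k=\frac{\|\lambda^k\|^2}{\mu\beta_k},\qquad S_k=S_{\beta_k}(z^{k+1},\lambda^k).
$$

By (4), step 2 and the monotonicity of the penalties,

$$
B_{k+1}\le\frac{\|\lambda^{k+1}\|^2}{\mu\beta_k}\le S_k,\qquad
\|F(z^{k+1})\|\le\sqrt{\mu/\beta_k}\,\big(\sqrt{S_k}+\sqrt{B_k}\big).\tag{A.4}
$$

(i) Choose $t'>t$, $\delta>0$ and $\theta'$ with $(1+\delta)et'<\theta'<\theta$. Take $d_1$ from Lemma 2(i), and choose $\bar d$ with $2d_1/\bar d\le1-\theta'/\theta$. Apply Lemma A.1 to the point $z^+$ with $n=\lceil t'N\rceil$. For large $N$,

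$$
\beta_k\le\mu e^{t'N}\ \text{ and }\ B_k\le\theta N\quad\Longrightarrow\quad S_k\le\theta'N+(\theta-\theta')N=\theta N.\tag{A.5}
$$

We show by induction that both hypotheses of (A.5) hold at every iteration performed. They hold at $k=0$ by (6). Suppose that they hold through iteration $k$ and that the algorithm does not stop there.

By (A.4) and (A.5), $B_{k+1}\le\theta N$. Moreover, for all $i\le k$,

$$
e^{-tN/2}\le\varepsilon<\|F(z^{i+1})\|_\infty\le2\sqrt{N\mu/\beta_i}\le2\sqrt N.
$$

In particular $\beta_k<4\mu Ne^{tN}$. Each increase multiplies the penalty by at least $\xi$, so there have been $O(N)$ increases. Between increases, $\|F\|_\infty$ contracts by $\gamma$ at each iteration and stays in $[e^{-tN/2},2\sqrt N]$. Each such stretch therefore has length $O(N)$, and $k=O(N^2)$. It follows that, for large $N$,

$$
\beta_{k+1}\le\max\big\{4\xi\mu Ne^{tN},\ \mu N^{3/2}(k+1)^\alpha\big\}\le\mu e^{t'N}.
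$$

This completes the induction. The returned point has $S_k\le\theta N$, and (4) and (2) give the claims.

(ii) Choose $1+\delta<\theta'<\theta<\min\{et,2\}$. Let $d'=\max\{d_1,m\}$ and choose $\bar d$ with $2d'/\bar d\le1-\theta'/\theta$. Apply Lemma A.1 to the feasible point of Lemma 2(ii). It yields (A.5) with no restriction on $\beta_k$. Together with (A.4), this gives $S_k\le\theta N$ for all $k$.

At termination we thus have $\hat E^2\le2\mu N$, $\|w\|^2\le\theta N$ and $\|F\|\le\sqrt{mdN}\,\varepsilon$. By (3),

$$
|E-\hat E|\le N\sqrt d\;e^{(\theta/e-t)N/2},
$$

which is exponentially small. ∎

### Proof of Theorem 3

The hypotheses of Lemma A.2 hold for $\lambda^0=0$. By parts (i) and (ii) of that lemma and the monotonicity of $\beta_k$, they hold at every iteration. Put

$$
V_k=\frac2\mu\mathcal L_{\beta_k}(z^{k+1},\lambda^k),\qquad
B_k=\frac{\|\lambda^k\|^2}{\mu\beta_k},\qquad
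D_k=\frac{\beta_k}\mu\|F(z^{k+1})\|^2.
$$

*Step 1: $V_0=o(N)$.* Use the notation of Lemma A.2 at $z^1$, and let $\rho=\mu/\beta_0\in[N^{-3/2},1]$. Since $\lambda^0=0$, (A.1) becomes

$$
\omega_{j+1}=\omega_j+\chi_j,\qquad\chi_j=\omega_{j+1}\chi_{j+1}.\tag{A.6}
$$

From $\chi_{N+1}\le1$ we get $\hat E^2/\mu\le m\beta_0=O(\sqrt N)$. The penalty term in $V_0$ equals $\sum_{j\le N}\chi_j\le\omega_{N+1}\le\|w\|^2$. It therefore suffices to show that $\|w\|^2=o(N)$.

If $\chi_N=0$, then (A.6) and (A.2) give $w=0$. Otherwise let $J\le N$ be the first index with $\chi_J>0$. Then $\chi_j>0$ for $j\ge J$, and $\omega_j=0$ for $j<J$.

We bound $\chi_j$ from below at both ends of $[J+1,N+1]$. If $J\ge2$, then $\omega_J=0$ by (A.6). If $J=1$, then (A.2) gives $\omega_1\le\chi_1\|A\|^2/\rho$. In both cases

$$
\chi_{J+1}=\frac{\chi_J}{\omega_J+\chi_J}\ge\frac\rho{1+\|A\|^2}.
$$

At the other end,

$$
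\mu\omega_{N+1}=\langle\Lambda_{N+1},\,y-m\Lambda_{N+1}\rangle\le\|\Lambda_{N+1}\|\|y\|,
$$

so that $\chi_{N+1}\ge\rho\,\omega_{N+1}^2/\|y\|^2$.

By (A.6), $\omega_j$ is nondecreasing, so $\ln\chi_j$ is concave on $[J,N+1]$. If $\omega_{N+1}<1$, it is also increasing. Whether or not this is the case, the two endpoint bounds give

$$
\rho_*\le\chi_j\le1\quad\text{for }J+1\le j\le N+1,\qquad \rho_*:=\frac{\rho}{1+\|A\|^2+\|y\|^2}.
$$

If $\omega_j>2$ for all $j\ge2$, then $\chi_{N+1}\le2^{1-N}<\rho_*$ for large $N$, a contradiction. Lemma A.2(iii) and monotonicity therefore give $\omega_j\le11$ for all $j$.

For $J+2\le j\le N$, the second difference of $\ln\chi_j$ is

$$
-\ln(1+\chi_j/\omega_j)\le-\rho_*/12 .
$$

Let $n=N-J$. At the middle of $[J+1,N+1]$, the sequence $\ln\chi_j$ exceeds its chord by at least $(\rho_*/24)\lfloor n/2\rfloor\lceil n/2\rceil$. Since it takes values in $[\ln\rho_*,0]$, we obtain $n=O(N^{3/4}\sqrt{\ln N})$. Hence $\|w\|^2\le11(n+2)=o(N)$.

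*Step 2: growth of the penalty.* Call iteration $i$ *cheap* if $f(z^{i+1})\le\mu N/16$. By Step 1, iteration $0$ is cheap for large $N$. Suppose that iterations $0,\dots,k-1$ are cheap.

Each of them has $\|w\|^2\le N/8$, so parts (iii) and (iv) of Lemma A.2 apply. All multiplier blocks involved have squared norm at most $11\mu\beta_i$. Thus

$$
c_1\sqrt{\mu/\beta_i}\le\|F(z^{i+1})\|_\infty\le7\sqrt{\mu/\beta_i},\qquad i<k.\tag{A.7}
$$

Fix an integer $K\ge1$ with $7\gamma^{K-1}<c_1$. If $\beta_{i+K}=\beta_i$ for some $i+K\le k$, step 4 would give

$$
\|F(z^{i+K})\|_\infty\le\gamma^{K-1}\|F(z^{i+1})\|_\infty,
$$

contradicting (A.7). Hence

$$
\beta_i\ge\beta_0\,\xi^{\lfloor i/K\rfloor},\qquad i\le k.\tag{A.8}
$$

For $i<k$ it follows that

$$
\frac{\beta_{i+1}}{\beta_i}\le R:=\max\Big\{\xi,\ \sup_{l\ge0}\,(l+1)^\alpha\xi^{-\lfloor l/K\rfloor}\Big\}<\infty.
$$

*Step 3: growth of the value.* For $i<k$, summing (A.1) over the layers gives

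$$
\langle\lambda^{i+1},F(z^{i+1})\rangle=\mu(\omega_{N+1}-\omega_1)\le11\mu.
$$

Expanding the squared norm of $\lambda^i=\lambda^{i+1}-\beta_iF(z^{i+1})$ and using $\beta_{i+1}\ge\beta_i$ yields $B_{i+1}+D_i\le B_i+22$. Since $B_0=0$,

$$
B_k+\sum_{i<k}D_i\le22k.
$$

By (5),

$$
V_{i+1}\le\frac2\mu\mathcal L_{\beta_{i+1}}(z^{i+1},\lambda^{i+1})=V_i+\Big(1+\frac{\beta_{i+1}}{\beta_i}\Big)D_i .
$$

Combining these bounds with (4),

$$
\frac2\mu f(z^{k+1})\le V_k+B_k\le V_0+22(1+R)k.
$$

Set $c_2=1/(352(1+R))$. For large $N$ we have $V_0\le N/16$, so the right-hand side is at most $N/8$ whenever $k\le c_2N$. By induction, every iteration $k\le c_2N$ that is performed is cheap.

*Step 4: termination.* If iteration $k=\lfloor c_2N\rfloor$ is reached, then (A.7), (A.8) and $\beta_0\ge\mu$ give

$$
\|F(z^{k+1})\|_\infty\le7\,\xi^{-\lfloor k/K\rfloor/2}\le e^{-cN}
$$

for $c=c_2\ln\xi/(4K)$ and large $N$. For $\varepsilon\ge e^{-cN}$, the algorithm therefore stops at a cheap iteration.

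At that iteration $\hat E^2\le\mu N/8$ and $\|w\|^2\le N/8$. By (2), $\operatorname{Lip}(w)\le2^{-N}$. Since $h_w(0)=0$, we have $\|h_w(A)\|\le2^{-N}\|A\|$, which gives the bound on $E$. ∎
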